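# A Well-Conditioned Carathéodory–Maurey Theorem and Identifiable Boosting Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for every $\tau>0$, every convex combination of finitely many vectors in a Hilbert space is the mean of a random convex combination that has mean squared error at most $6\tau$ and uses affinely independent vectors with $\ell_1$-independence constant at most $\tau^{-1/2}$. Nothing is assumed about the vectors, and the tradeoff is optimal up to the numerical constant. As a consequence, the worst-case error of $k$-term approximation of a symmetric convex hull is at most 7 times that of any method with $k$ continuously chosen parameters. For smooth strongly convex losses, we use the theorem to select, from any finite family of bounded classifiers, a data-dependent subset on which the boosting map is identifiable. For the quadratic loss, our bounds on the estimation error of this map and on its sensitivity to a change of population are optimal up to constants.

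## 1 Introduction

We study when the weights of a convex aggregate of classifiers can be trusted. Koltchinskii, Martínez-Ramón and Posse [1] trained one classifier in each functional area of the brain and displayed the aggregation weights as a *boosting map*. Their bound on the $\ell_1$-error of this map is proportional to a measure $\gamma$ of linear dependence of the classifiers, which can be infinite. They left open how to pass to a subset, or to clusters, on which $\gamma$ is under control.

Two classical results reduce the support of a convex combination. Carathéodory's theorem makes it affinely independent, with no quantitative bound. Maurey's lemma [2] makes it small, at the price of an error $\varepsilon$, and says nothing about independence. We show that an error $\varepsilon$ always buys an independence constant of order $1/\varepsilon$. This is the order one gets for orthonormal vectors, so in this respect no dictionary is worse than an orthonormal one.

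Earlier work has approached dependence in other ways. Restricted invertibility [3] and rank-revealing factorizations [4] select well-conditioned subsets, but do not preserve a given convex combination with convex weights. Clustering [5] and feature adaptation [6] improve sparse regression mainly under structural assumptions on the design. A penalty that favors large entropy stabilizes the weights [7], but keeps all of them positive.

Several ingredients of our proof are known. Local minimizers of concave penalties satisfy second-order conditions that bound the Gram matrix from below [8]. Mean-preserving walks that eliminate coordinates are used in balanced sampling [9] and discrepancy theory [10], and entropy has been used to pay for decompositions of measures [11]. On their own, these ideas give our bound with an additional logarithmic factor. We remove it by alternating the walk with averaging of independent copies.

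## 2 Almost independent convex combinations

Let $h_1,\dots,h_N$, $N\ge2$, be vectors in a Hilbert space. For $\alpha\in\mathbb R^N$, put $f_\alpha:=\sum_j\alpha_jh_j$ and let $J(\alpha)$ be the support of $\alpha$. Let $\Delta$ be the simplex of probability vectors. We call $\nu\in\Delta$ *$\tau$-independent* if

$$\|f_\alpha\|^2\ge\tau\sum_{j\in J(\nu)}\frac{\alpha_j^2}{\nu_j}\qquad\text{whenever } J(\alpha)\subset J(\nu)\text{ and }\sum_j\alpha_j=0. \tag{1}$$

By the Cauchy–Schwarz inequality, such $\alpha$ then satisfy

$$\|\alpha\|_1\le\tau^{-1/2}\|f_\alpha\|. \tag{2}$$

Thus, on the face of $\Delta$ spanned by $J(\nu)$, the weights are a Lipschitz function of the aggregate. We also need the covariance operator

$$\Sigma_\lambda:=\sum_j\lambda_j\,(h_j-f_\lambda)\otimes(h_j-f_\lambda),\qquad\lambda\in\Delta.$$

**Theorem 1** *Let $\lambda\in\Delta$, let $\tau>0$, and let $s_1\ge s_2\ge\dots$ be the eigenvalues of $\Sigma_\lambda$. There is a random $\nu\in\Delta$ such that:*

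*(a) $\nu$ is $\tau$-independent almost surely;*

*(b) $\mathbb E\nu=\lambda$, and in particular $J(\nu)\subset J(\lambda)$;*

*(c) $\mathbb E\|f_\nu-f_\lambda\|^2\le6\tau$;*

*(d) $\mathbb E|J(\nu)|\le1+\sum_i\min\{1,s_i/\tau\}$, and $|J(\nu)|\le1+1/\tau$ almost surely if all $\|h_j\|\le1$.*

*In exact arithmetic, $\nu$ can be sampled from the Gram matrix by solving, on average, at most $4N^2$ symmetric eigenvalue problems of size at most $N$.*

Parts (c) and (d) contain Maurey's lemma up to a constant. The order in (c) is optimal even if only (2) is required. Indeed, for orthonormal vectors, (2) forces $|J(\nu)|\le1+1/\tau$. If $\lambda$ is uniform, it follows that $\|f_\nu-f_\lambda\|^2\ge\tau/(1+\tau)-1/N$.

**Proof.** Let $H(\mu):=-\sum_j\mu_j\log\mu_j\in[0,\log N]$, and define

$$\Psi(\mu):=\|f_\mu-f_\lambda\|^2+2\tau H(\mu).$$

*Pruning.* Suppose that $\mu\in\Delta$ is not $\tau$-independent. Choose, by a fixed rule, a vector $\alpha$ violating (1) for $\mu$. Finding one, or certifying that none exists, is an eigenvalue problem. Scale $\alpha$ so that the numbers $x_j:=\alpha_j/\mu_j$, $j\in J(\mu)$, have $\max_j|x_j|=1$. Replace $\mu$ by $\mu+\alpha$ or $\mu-\alpha$, each with probability $1/2$. Both lie in $\Delta$ and are supported in $J(\mu)$, and at least one has a strictly smaller support.

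On average, this step increases the first term of $\Psi$ by $\|f_\alpha\|^2<\tau\sum_j\mu_jx_j^2$. It decreases the entropy on average by

$$\frac12\sum_j\mu_j\big[(1+x_j)\log(1+x_j)+(1-x_j)\log(1-x_j)\big]\ge\frac12\sum_j\mu_jx_j^2 .$$

So the step preserves the mean and does not increase $\Psi$ on average. Repeat it until the vector is $\tau$-independent, which takes at most $2(N-1)$ steps in expectation. Call the result $\mathrm{pr}(\mu)$. By bounded convergence,

$$\mathbb E\,\mathrm{pr}(\mu)=\mu,\qquad\mathbb E\,\Psi(\mathrm{pr}(\mu))\le\Psi(\mu). \tag{3}$$

*Averaging.* Define

$$\nu^{(1)}:=\mathrm{pr}(\lambda),\qquad\nu^{(i+1)}:=\mathrm{pr}\Big(\frac{\nu^{(i)}+\tilde\nu^{(i)}}2\Big),$$

where $\tilde\nu^{(i)}$ is an independent copy of $\nu^{(i)}$. Every $\nu^{(i)}$ satisfies (a) and (b). Put $V_i:=\mathbb E\|f_{\nu^{(i)}}-f_\lambda\|^2$. The errors of the two copies are independent and centered, so averaging halves $V_i$. On the other hand,

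$$H\Big(\frac{\mu+\mu'}2\Big)\le\frac{H(\mu)+H(\mu')}2+\log2 .$$

Together with (3), this gives

$$\mathbb E\Psi(\nu^{(i+1)})\le\mathbb E\Psi(\nu^{(i)})-\frac{V_i}2+2\tau\log2 .$$

Sum over $i=1,\dots,K$, where $K:=\lceil\log_2N\rceil$. Since $\Psi\ge0$ and $\mathbb E\Psi(\nu^{(1)})\le\Psi(\lambda)\le2\tau\log N$,

$$\frac1K\sum_{i=1}^KV_i\le4\tau\log2+\frac{4\tau\log N}K\le8\tau\log2<6\tau .$$

Take $\nu:=\nu^{(I)}$, with $I$ independent and uniform on $\{1,\dots,K\}$. This proves (a)–(c). The construction calls $\mathrm{pr}$ at most $2^K-1<2N$ times, and each call solves at most $2N$ eigenvalue problems on average.

*Size of the support.* Consider the operator $T\phi:=\sum_j\nu_j\phi_jh_j$ on the space of centered functions in $L_2(\nu)$, whose dimension is $|J(\nu)|-1$. Condition (1) says that $T^*T\succeq\tau I$. Since $TT^*=\Sigma_\nu$, the operator $\Sigma_\nu$ has $|J(\nu)|-1$ eigenvalues that are at least $\tau$. Hence, for every orthogonal projection $\Pi$ of rank $r$,

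$$\tau\big(|J(\nu)|-1-r\big)\le\operatorname{tr}\big((I-\Pi)\Sigma_\nu\big). \tag{4}$$

By (b), $\mathbb E\Sigma_\nu=\Sigma_\lambda-\operatorname{Cov}(f_\nu)\preceq\Sigma_\lambda$. Let $\Pi$ project on the eigenvectors of $\Sigma_\lambda$ with $s_i>\tau$, and take expectations in (4). This proves the first claim in (d). The second follows from (4) with $\Pi=0$. ∎

Part (d) is much stronger than Maurey's bound when the spectrum decays. Let $h$ be a random vector in a separable Hilbert space, with covariance $\Sigma$ of finite trace and eigenvalues $s_i$. Apply Theorem 1 to the uniform weights on $N\ge\max\{2,\operatorname{tr}\Sigma/\tau\}$ independent copies of $h$. The result approximates $\mathbb Eh$ with mean squared error at most $7\tau$. The bound on the expected size holds with the eigenvalues of $\Sigma$, because $\mathbb E\Sigma_\nu\preceq\Sigma$.

In particular, if $s_i=O(i^{-a})$ with $a>1$, Markov's inequality gives a kernel quadrature rule with at most $k$ nodes, convex weights and squared error $O(k^{-a})$. This rate is known for signed weights [12, 13]. The bound of [14] for convex weights is of order $k^{1-a}$.

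We now turn to linear independence and to symmetric convex hulls, as in [1]. For a set $\mathcal H$ in a normed space, let $\mathrm{conv}(\mathcal H)$ consist of the finite sums $\sum\lambda_jh_j$ with $h_j\in\mathcal H$ and $\sum|\lambda_j|\le1$. For a finite set $S$, let

$$\gamma(S):=\sup_{\alpha\ne0}\frac{\|\alpha\|_1}{\|\sum_{h\in S}\alpha_hh\|},\qquad\gamma(\emptyset):=0 .$$

This bounds the quantity $\gamma(S;d)$ of [1] for all $d$. Define

$$b_k(\mathcal H):=\sup_{S\subset\mathcal H,\ |S|=k}\frac1{\gamma(S)},\qquad\sigma_k(\mathcal H):=\sup_{f\in\mathrm{conv}(\mathcal H)}\ \inf_{S\subset\mathcal H,\ |S|\le k}\operatorname{dist}(f,\operatorname{span}S),$$

with $b_k:=0$ if $|\mathcal H|<k$. Assume that, for some $D\ge1$ and all $x,y$,

$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D\|y\|^2. \tag{5}$$

In $L_p$, $2\le p<\infty$, this holds with $D=p-1$ [15]. Put $C:=7$ in a Hilbert space and $C:=8\sqrt{D\log(5D)}$ otherwise.

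**Theorem 2** *Assume (5). For every $f\in\mathrm{conv}(\mathcal H)$ and $\varepsilon>0$, there is a finite $S\subset\mathcal H$ with*

$$\operatorname{dist}\big(f,\,2\,\mathrm{conv}(S)\big)\le\varepsilon,\qquad\gamma(S)\le C/\varepsilon .$$

*Moreover, for every $k\ge1$,*

$$\tfrac12\,b_{2k}(\mathcal H)\le\sup_{\mathcal H'\subset\mathcal H}\sigma_k(\mathcal H')\le C\,b_{k+1}(\mathcal H). \tag{6}$$

**Proof.** We first check that parts (a)–(c) of Theorem 1 hold under (5), with $6$ replaced by $c:=8D\log q$, where $q:=\lceil4D\rceil$. Use the potential $\|f_\mu-f_\lambda\|^2+2D\tau H(\mu)$. Then (3) follows from (5).

For a centered random vector $Z$, Jensen's inequality gives $\mathbb E\|x-Z\|^2\ge\|x\|^2$. By (5), therefore, $\mathbb E\|x+Z\|^2\le\|x\|^2+2D\,\mathbb E\|Z\|^2$. Hence averaging $q$ independent copies multiplies $V_i$ by at most $2D/q\le1/2$. It adds at most $\log q$ to the expected entropy. The same summation, with $K=\lceil\log N/\log q\rceil$, gives the bound $c\tau$. In a Hilbert space we keep $c=6$. In both cases, $2\sqrt{2c}\le C$.

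Let $f=\sum\lambda_jh_j$ with distinct $h_j$ and $\|\lambda\|_1\le1$. Give the vector $v_j:=2\operatorname{sign}(\lambda_j)h_j$ the weight $|\lambda_j|/2$. Give the vector $v_0:=0$ the remaining weight, which is at least $1/2$. Apply (a)–(c) with $\tau:=\varepsilon^2/(2c)$. Since $\mathbb P\{\nu_0>0\}\ge\mathbb E\nu_0\ge1/2$, some realization has

$$\nu_0>0,\qquad\Big\|\sum_j\nu_jv_j-f\Big\|^2\le2c\tau=\varepsilon^2 .$$

Let $S:=\{h_j:j\ne0,\ \nu_j>0\}$. Any coefficients on the corresponding $v_j$ can be completed to a zero-sum vector by a coefficient on $v_0$. So (2) gives $\gamma(S)\le2/\sqrt\tau\le C/\varepsilon$.

For the upper bound in (6), apply this to $\mathcal H'$ with any $\varepsilon>Cb_{k+1}(\mathcal H)$. Every nonempty $S'\subset S$ has $1/\gamma(S')>b_{k+1}(\mathcal H)$, so $|S|\le k$. For the lower bound, take $|\mathcal H'|=2k$ and let $f$ be the average of its elements. The coefficients of any $k$-term combination differ from those of $f$ by at least $1/2$ in $\ell_1$. The error is therefore at least $1/(2\gamma(\mathcal H'))$. ∎

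Sparsity and independence enter [1] as separate requirements. By (6), the only obstacle to sparse approximation is a large almost independent subset.

There is also a comparison with other methods of approximation. If $|S|=k+1$ and $\gamma(S)<\infty$, then $\mathrm{conv}(S)$ contains a $(k+1)$-dimensional ball of radius $1/\gamma(S)$. By the Borsuk–Ulam theorem, any continuous encoding of $\mathrm{conv}(\mathcal H)$ by $k$ real numbers identifies two antipodal points on the boundary of this ball. Its worst-case error is then at least $b_{k+1}$, whatever the decoder; this argument is from [16]. So $k$-term approximation loses at most the factor $C$ against every such method.

Siegel and Xu [17] bounded sparse approximation in Hilbert space through the entropy numbers of the hull. By comparison of volumes, $b_{k+1}$ is at most a constant times the $k$-th entropy number. It can be much smaller: for an infinite orthonormal system, $b_k=k^{-1/2}$, while the entropy numbers do not tend to zero.

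## 3 Selection of classifiers and boosting maps

Let $(X,Y)$ have distribution $P$, with $Y\in\{-1,1\}$, and let $h_1,\dots,h_N$ be classifiers with values in $[-1,1]$. A boosting map is a vector $\lambda\in\Delta$. Symmetric hulls are covered by listing each $-h_j$ among the classifiers. Assume that the loss $\ell$ is twice continuously differentiable on $[-1,1]$, with

$$|\ell'|\le L,\qquad0<\kappa\le\ell''\le\beta .$$

The exponential, logistic and quadratic losses qualify. Note that $\kappa\le L$. Write $R_Q(f):=\int\ell(yf(x))\,dQ$. For a nonempty $S\subset\{1,\dots,N\}$, let $\lambda^S(Q)$ be any minimizer of $R_Q(f_\mu)$ over $\mu\in\Delta$ with $J(\mu)\subset S$. We call $\lambda^S(P)$ the *true map on $S$*. It is the usual target of inference after model selection [18].

A good subset cannot in general be chosen without the labels. Suppose that five classifiers form a regular pentagon. Any vertex can be the optimal aggregate, so a subset that serves all label distributions must keep all five. The center then has many representations. Even the total weight of a proper nonempty cluster is undetermined, because a nonconstant affine function takes at least three values on the vertices.

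Our procedure therefore starts from a fitted map $\lambda$, with $d:=|J(\lambda)|$. It may come from empirical risk minimization, from *AdaBoost* or from any other method, and we condition on the data used to compute it. We take $m$ new unlabeled instances and draw $\nu$ by Theorem 1 in their empirical $L_2$-norm. Put

$$S:=J(\nu),\qquad k:=|S|-1\le\min\{d,1/\tau\}.$$

Finally, we refit the weights on $S$ from $n$ further independent labeled examples, with empirical measure $P_n$. Let $\mathsf h(P,Q):=\big(\int(\sqrt{dP}-\sqrt{dQ})^2\big)^{1/2}$ be the Hellinger distance.

**Theorem 3** *Let $\delta\in(0,1)$ and $t:=\log(2d/\delta)$, and suppose that*

$$\tau\ge20\min\Big\{\frac{dt}m,\sqrt{\frac tm}\Big\}.$$

*With probability at least $1-\delta$ over the unlabeled instances, the following statements hold. First,*

$$\mathbb E_\nu R_P(f_{\lambda^S(P)})\le\mathbb E_\nu R_P(f_\nu)\le R_P(f_\lambda)+7\beta\tau. \tag{7}$$

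*Second, for every realization of $\nu$, the true map on $S$ is unique, and the expectation over the $n$ labeled examples satisfies*

$$\mathbb E\|\lambda^S(P_n)-\lambda^S(P)\|_1\le9\,\frac L\kappa\sqrt{\frac k{n\tau}}. \tag{8}$$

*Third, for every realization of $\nu$ and every distribution $Q$,*

$$\|\lambda^S(Q)-\lambda^S(P)\|_1\le26\,\frac L\kappa\,\frac{\mathsf h(P,Q)}{\sqrt\tau}. \tag{9}$$

No independence condition on the classifiers appears. For example, take $m=n$ and $\delta=1/N$, and let $\tau$ be a sufficiently large constant multiple of $\min\{d\log N/n,\sqrt{\log N/n}\}$. By (7), selection preserves, up to constants, the excess risk rates that [1] gives for an empirical minimizer with $d$ nonzero weights. By (8), the expected $\ell_1$-error of the map is $O((\log N)^{-1/2})$. A larger $\tau$ gives a more accurate map. Inequality (9) controls the change of the map from one population of subjects to another.

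**Proof.** Write $\|\cdot\|$ for the $L_2(P)$-norm and $\|\cdot\|_m$ for the empirical norm. We claim that, with probability at least $1-\delta$, all $\alpha$ supported in $J(\lambda)$ satisfy

$$\big|\|f_\alpha\|_m^2-\|f_\alpha\|^2\big|\le\tfrac12\|f_\alpha\|^2+\tfrac\tau4\|\alpha\|_1^2. \tag{10}$$

Let $G$ be the population Gram matrix of these $d$ classifiers. Suppose first that $\tau\ge20\sqrt{t/m}$. By Hoeffding's inequality, all entries of $G$ are estimated within $\tau/4$, except with probability at most $2d^2e^{-m\tau^2/32}\le\delta$. This gives (10).

Suppose instead that $\tau\ge20dt/m$. Put $z:=(G+\frac\tau2I)^{-1/2}(h_j(X))_{j\in J(\lambda)}$. Then $|z|^2\le r:=2d/\tau$ and $\mathbb Ezz^\top\preceq I$. Thus $W:=zz^\top-\mathbb Ezz^\top$ has $\|W\|_{\rm op}\le r$ and $\mathbb EW^2\preceq rI$. Under these conditions, the matrix Bernstein inequality [19] gives

$$\mathbb P\Big\{\Big\|\frac1m\sum_{i=1}^mW_i\Big\|_{\rm op}\ge u\Big\}\le2d\exp\Big(-\frac{mu^2}{2r(1+u/3)}\Big).$$

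For $u=1/2$, the right side is $2de^{-3m\tau/(56d)}\le\delta$. Since $\|\alpha\|_2\le\|\alpha\|_1$, we again obtain (10).

Assume (10) from now on. Taking $\alpha=\nu-\lambda$ gives $\mathbb E_\nu\|f_\nu-f_\lambda\|^2\le12\tau+2\tau$. In the Taylor expansion of $R_P$ at $f_\lambda$, the linear term has mean zero because $\mathbb E\nu=\lambda$. The remainder is at most $\frac\beta2\|f_\nu-f_\lambda\|^2$. This proves (7).

Let $\alpha$ be a zero-sum vector supported in $S$. By (2) and (10), $\tau\|\alpha\|_1^2\le\frac32\|f_\alpha\|^2+\frac\tau4\|\alpha\|_1^2$. Hence

$$\sup_x|f_\alpha(x)|\le\|\alpha\|_1\le\Gamma\|f_\alpha\|,\qquad\Gamma:=\sqrt{2/\tau}. \tag{11}$$

Together with strong convexity, this shows that $\lambda^S(P)$ is unique. The functions $f_\alpha$ form a space $V$ of dimension $k$. Let $a(x)\in\mathbb R^k$ list the values of an orthonormal basis of $V$. Then $P|a|^2=k$, and $|a(x)|\le\Gamma$ by (11).

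Put $f:=f_{\lambda^S(P)}$, $g:=f_{\lambda^S(Q)}-f\in V$ and $\xi(x,y):=y\ell'(yf(x))$. First-order optimality under $P$ gives $P(\xi g)\ge0$. First-order optimality under $Q$, together with $\ell''\ge\kappa$, gives $Q(\xi g+\kappa g^2)\le0$. Therefore

$$\kappa\|g\|^2\le(P-Q)(\xi g+\kappa g^2)\le A\|g\|+\kappa B\|g\|^2,$$

where $A:=|(P-Q)(\xi a)|$ and $B:=\|(P-Q)(aa^\top)\|_{\rm op}$. If $B\le1/2$, then $\|g\|\le2A/\kappa$. If $B>1/2$, the $\ell_1$-distance between the two maps is at most $2\le4B$. By (11), in both cases

$$\|\lambda^S(Q)-\lambda^S(P)\|_1\le2\Gamma A/\kappa+4B. \tag{12}$$

For $Q=P_n$, a variance computation gives $\mathbb EA\le L\sqrt{k/n}$. The same computation in the Frobenius norm gives $\mathbb EB\le\sqrt{P|a|^4/n}\le\Gamma\sqrt{k/n}$. Since $\kappa\le L$, (8) follows from (12).

For (9), write $\mathsf h=\mathsf h(P,Q)$. We may assume $\Gamma\mathsf h\le1$, since otherwise the bound exceeds 2. Every $e\in V$ with $\|e\|=1$ then has $\|e\|_{L_2(Q)}\le1+\Gamma\mathsf h\le2$. By the Cauchy–Schwarz inequality, for bounded $w$,

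$$|(P-Q)(we)|\le\sup|w|\cdot\mathsf h\,\big(\|e\|+\|e\|_{L_2(Q)}\big)\le3\,\mathsf h\sup|w| .$$

Taking $w=\xi$ and $w=e$ gives $A\le3L\mathsf h$ and $B\le3\Gamma\mathsf h$. Now (9) follows from (12). ∎

Examining one classifier at a time can miss the dependence that matters in (9). Let $v\in\{\pm N^{-1/2}\}^N$ have zero sum, and take the Gram matrix $I-(1-1/N)vv^\top$. The diagonal entries of its inverse are less than 2. So deleting any one vector from the uniform combination costs a squared error of at least $1/(2N^2)$, the same order as for orthonormal vectors. Yet $\|v\|_1/\|f_v\|=N$, whereas this ratio is $\sqrt N$ in the orthonormal case.

Finally, we show that no other selection rule improves the order of (8) or (9). The *excess risk of $S$* is $R_P(f_{\lambda^S(P)})-\min_{\mu\in\Delta}R_P(f_\mu)$.

**Theorem 4** *Let $\ell(u)=(1-u)^2$, let $k\ge2$ be even, and let $0<\tau\le1/k$. There are $k$ classifiers and a family $\mathcal P$ of distributions, with a common known marginal of $X$, for which the following hold.*

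*(a) Suppose that a rule computes $S$ and $\hat\lambda$ from $n$ examples, and that the expected excess risk of $S$ is at most $\tau/256$ for all $P\in\mathcal P$. Then*

$$\sup_{P\in\mathcal P}\mathbb E\|\hat\lambda-\lambda^S(P)\|_1\ge\frac1{32}\min\Big\{1,\sqrt{\frac k{n\tau}}\Big\}.$$

*(b) For each $0<r\le\sqrt\tau$, there are $P,Q\in\mathcal P$ with $\mathsf h(P,Q)\le r$ such that every $S$ of excess risk at most $\tau/256$ under $P$ satisfies*

$$\|\lambda^S(Q)-\lambda^S(P)\|_1\ge\frac r{2\sqrt\tau}.$$

**Proof.** Let $X$ be uniform on $\{-1,1\}^k$, and let $h_j(x):=\frac12\sqrt{k\tau}\,x_j$. Let $\mathcal P$ consist of the distributions $P_\lambda$, $\lambda\in\Delta$, with $\mathbb E(Y|X)=f_\lambda(X)$. Under $P_\lambda$, the excess risk of $f_\mu$ is $\frac{k\tau}4\|\mu-\lambda\|_2^2$. Thus $\lambda^S(P_\lambda)$ is obtained by spreading the weight outside $S$ equally over $S$. In particular, differences between coordinates in $S$ are preserved. If all $\lambda_j\ge1/(2k)$, the excess risk of $S$ is at least $\tau|S^c|/(16k)$. Since $|f_\mu|\le1/2$,

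$$\chi^2(P_\lambda,P_\mu)=\mathbb E\,\frac{(f_\lambda-f_\mu)^2}{1-f_\mu^2}\le\frac{k\tau}3\|\lambda-\mu\|_2^2. \tag{13}$$

For $\omega\in\{-1,1\}^{k/2}$ and $0\le\rho\le1$, consider the maps

$$\lambda_{2i-1}=\frac{1+\rho\omega_i}k,\qquad\lambda_{2i}=\frac{1-\rho\omega_i}k .$$

For (a), take $\rho:=\frac14\min\{1,\sqrt{k/(n\tau)}\}$ and $\omega$ uniform. The risk assumption gives $\mathbb E|S^c|\le k/16$. By (13), changing one sign gives a Kullback–Leibler divergence of at most $1/6$ between the laws of the samples. Their total variation distance is then at most $1/2$. As in Assouad's argument, any estimate of $\omega_i$ is wrong with probability at least $1/4$.

Estimate $\omega_i$ by the sign of $\hat\lambda_{2i-1}-\hat\lambda_{2i}$, breaking ties arbitrarily. A mistake on a pair contained in $S$ contributes at least $2\rho/k$ to the $\ell_1$-error. Hence

$$\frac k8\le\mathbb E|S^c|+\frac k{2\rho}\,\mathbb E\|\hat\lambda-\lambda^S(P_\lambda)\|_1,$$

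so the expected error is at least $\rho/8$.

For (b), let $P$ correspond to $\rho=0$, and let $Q$ correspond to $\rho=r/\sqrt\tau$ and any $\omega$. By (13), $\mathsf h^2\le\chi^2\le r^2/3$. An admissible $S$ omits at most $k/16$ indices, so it contains at least $k/4$ complete pairs. Each of them contributes at least $2\rho/k$ to the distance between the two maps. ∎

## 4 Future goals

Theorem 1 writes any boosting map as an average of maps on overlapping, almost independent clusters, and Theorem 3 estimates the true map on the cluster that was drawn. It does not recover the weights on the full dictionary, which may be undetermined. Two studies may also select different subsets. It would be useful to make the choice of the subset reproducible while keeping the optimal independence constant.

We have not determined the best constant in Theorem 1(c). We also leave open whether Theorem 2 holds in $L_p$ for $1<p<2$, where (5) fails and the small steps of the walk are no longer paid for by entropy.
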